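\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{statement}{Statement}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]
\newtheorem{problem}{Problem}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em} \medskip }
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Cum}{\mathbf{Cum}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\begin{center}
{\Large \bf Gr\"uss's inequality for Markov chains: cumulants \\
of every order, zeros, and the two-state chain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

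Gr\"uss's inequality says that the covariance of two bounded random variables is largest when both are driven by one fair coin. We show that, up to an absolute constant, this principle extends to cumulants of all even orders and to all Markov chains. Consider sums of bounded functions along a Markov chain, with prescribed ranges of the summands and prescribed bounds on the maximal correlations between consecutive states. The chain need not be stationary or reversible, and its state spaces are arbitrary. For every even $n$, the joint cumulant of $n$ such sums is in absolute value at most $120$ times the corresponding cumulant for the symmetric two-state chain. The factor depends neither on $n$ nor on the length of the chain, the ranges, or the correlations. When the last three are fixed, the best factor is $1+O(1/n)$. We give a companion upper bound for odd $n$, and we find the exact radius of the largest disc about the origin in which the moment generating functions of all these sums have no zeros. For a common correlation bound we obtain Gr\"uss-type inequalities of all even orders, with explicit dependence coefficients that are optimal up to the same absolute factor.

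\bigskip
\noindent
{\bf Keywords and phrases}:
Gr\"uss's inequality, joint cumulant, Markov chain, maximal correlation, two-state chain, Lee-Yang zeros, Volterra operator, majorization, Statulevi\v{c}ius condition.

\section{Introduction}
\label{introduction}

If $X\in[a,A]$ and $Y\in[b,B]$, then Gr\"uss's \cite{Gruss} inequality states that
\begin{equation}
\big|\Cov[X,Y]\big|\le \frac{(A-a)(B-b)}{4},
\label{gruss}
\end{equation}
with equality when one fair coin sends both variables to the end points of their ranges. Egozcue et al. \cite{EFWZ} proposed to sharpen bounds of this kind by taking the dependence structure into account. Their Problem 2.1 asks for bounds that are products of a dependence coefficient and a `Gr\"uss factor' which does not involve the dependence. One of their coefficients is the regression-based ratio
\[
\mathbf{\Delta}_2[X,Y]=\sqrt{\Var\big[\E[X|Y]\big]\big/\Var[X]}\,.
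\]
The supremum of $\mathbf{\Delta}_2[f(X),Y]$ over all distortions $f$ is the maximal correlation between $X$ and $Y$.

Maximal correlations are submultiplicative along a Markov chain $X_1,\dots,X_N$. Hence, they give an optimal bound for the covariance of two aggregates of the form $S=\beta_1(X_1)+\cdots+\beta_N(X_N)$ with bounded $\beta_j$'s, and the role of the fair coin passes to the symmetric two-state chain. Finer questions about $S$, such as normal approximation and moderate deviations, call for bounds on cumulants of all orders, and the quality of the answers depends on how the bounds grow with the order (see, e.g., Saulis and Statulevi\v{c}ius \cite{SS}, D\"oring et al. \cite{DJS}).

Cumulants of bounded variables have been estimated by Bulinskii \cite{Bulinskii}, and Zhang \cite{Zhang} gives recent bounds in terms of moments. For Markov chains and $|\beta_j|\le1$, the classical bounds for the $n^{\textrm{th}}$ cumulant of $S$ have the form $n!\,C^nN\alpha^{1-n}$. Here $\alpha$ is an ergodicity coefficient in \cite[Chapter 4]{SS}, and a spectral gap of a finite chain in F\'eray et al. \cite{FMN}. Estimates based on perturbation theory can be found in Lezaud \cite{Lezaud} and Kloeckner \cite{Kloeckner}. As far as we know, none of the available bounds identifies the correct exponential rate in $n$. Moreover, passing by polarization from one sum to $n$ different sums, as the analogy with (\ref{gruss}) requires, costs a further factor $n^n/n!$.

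Some related extremal results are known. Le\'on and Perron \cite{LP} showed that two-state chains give the optimal Hoeffding bounds for reversible chains (see also Fan et al. \cite{FJS}). Ding et al. \cite{DSS} showed that covariances in a ferromagnetic Ising model are largest in the symmetric case. These results concern exponential moments with a real argument, or covariances. They do not control higher cumulants, which are alternating sums with massive cancellation.

In this paper we determine the largest possible cumulant of every even order up to an absolute constant, for arbitrary ranges and arbitrary bounds on the maximal correlations. To give a special case, let $|\beta_j|\le 1$, let the maximal correlations between consecutive states not exceed $\rho\in(0,1)$, and put $\theta=\arcsin\frac{1-\rho}{1+\rho}$. Then, for even $n$, the supremum of $|\Cum_n[S]|/N$ over all $N$, all chains and all $\beta_j$'s lies between $\mathbf{D}_n(\rho)$ and $120\,\mathbf{D}_n(\rho)$, where the numbers $\mathbf{D}_n(\rho)$ are defined by
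\begin{equation}
\sum_{n\ \mathrm{even}}\mathbf{D}_n(\rho)\,\frac{y^{n-1}}{(n-1)!}
=\frac{\sin y}{\sqrt{\sin^2\theta-\sin^2y}}\,.
\label{gen-D}
\end{equation}

The paper is organized as follows. In Section \ref{problem} we formulate the problem and state the main results. In Section \ref{two-state} we describe the two-state chain by means of a Volterra operator. In Section \ref{zeros} we bound the zeros of the moment generating functions of a general chain in terms of two weighted Volterra operators, one of which occurs with unbounded multiplicity. Section \ref{weights}, which is the core of the paper, shows how to choose the weights so that this multiplicity does no harm. We prove the main results in Section \ref{proofs} and derive bounds with explicit dependence coefficients in Section \ref{explicit}.

\section{Formulation of the problem}
\label{problem}

We fix an integer $N\ge1$ and numbers $c_1,\dots,c_N>0$ and $\rho_1,\dots,\rho_{N-1}\in[0,1]$, which we call the parameters.

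\begin{definition}
A Markov chain $X_1,\dots,X_N$, with values in arbitrary measurable spaces, is admissible if
\[
\Var\big[\E[f(X_j)|X_{j+1}]\big]\le\rho_j^2\,\Var[f(X_j)]
\]
for all $j<N$ and all square integrable $f(X_j)$. An admissible sum along such a chain is a random variable $S=\sum_{j=1}^N\beta_j(X_j)$, where each measurable function $\beta_j$ takes values in an interval of length $2c_j$.
\end{definition}

The symmetric two-state chain $\sigma_1,\dots,\sigma_N$ is the Markov chain with values $\pm1$ such that $\E[\sigma_j]=0$ and $\E[\sigma_j\sigma_{j+1}]=\rho_j$. It is admissible, and so is the sum
\[
S^*=c_1\sigma_1+\cdots+c_N\sigma_N .
\]
For any two admissible sums along the same chain, the Cauchy-Schwarz inequality gives
\begin{equation}
\big|\Cov[S_1,S_2]\big|\le\sum_jc_j^2+2\sum_{i<j}c_ic_j\,\rho_i\cdots\rho_{j-1}=\Var[S^*].
\label{cov}
\end{equation}
When $N=1$, this is Gr\"uss's inequality (\ref{gruss}) after rescaling.

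The joint cumulant $\Cum[S_1,\dots,S_n]$ is the coefficient of $y_1\cdots y_n$ in the Taylor series of $\log\E[\exp(y_1S_1+\cdots+y_nS_n)]$. We write $\Cum_n[S]$ when all the arguments are equal to $S$.

\begin{problem}\label{mainproblem}
How large can $|\Cum[S_1,\dots,S_n]|$ be when $S_1,\dots,S_n$ are admissible sums along the same chain?
\end{problem}

Bound (\ref{cov}) is proved by comparing the two chains term by term. The next example shows that this is impossible for higher orders, even at the cost of a constant factor.

\begin{example}\label{xor}\rm
Let $(\xi_i,\xi_i')$, $i=1,2,3$, be independent pairs of fair signs with $\E[\xi_i\xi_i']=\rho$. The chain
\[
X_1=\xi_1,\quad X_2=(\xi_1',\xi_2),\quad X_3=(\xi_2',\xi_3),\quad X_4=\xi_3'
\]
is admissible with $\rho_j=\rho$. Let $\beta_j(X_j)$ be the product of the coordinates of $X_j$. Every product of one, two or three of these four variables has mean zero, and so their joint cumulant is $\rho^3$. On the other hand, $\Cum[\sigma_1,\sigma_2,\sigma_3,\sigma_4]=-2\rho^4$. The ratio is unbounded as $\rho\to0$.
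\end{example}

To state our answer to Problem \ref{mainproblem}, we use the factorization
\begin{equation}
\E\big[e^{zS^*}\big]=\prod_{k\ge1}\Big(1+\frac{z^2}{\theta_k^2}\Big),
\qquad 0<\theta_1\le\theta_2\le\cdots .
\label{LY}
\end{equation}
It is a case of the theorem of Lee and Yang \cite{LY} (see Newman \cite{Newman}), and we rederive it in Section \ref{two-state}. For $n\ge2$, put
\[
\mathbf{K}_n=2\,(n-1)!\sum_{k\ge1}\theta_k^{-n}.
\]
Taking logarithms in (\ref{LY}), we see that
\begin{equation}
\mathbf{K}_n=(-1)^{n/2-1}\Cum_n[S^*]=\big|\Cum_n[S^*]\big|\quad\textrm{for even } n.
\label{K-even}
\end{equation}
For odd $n$, the Cauchy-Schwarz inequality gives $\mathbf{K}_n\le\sqrt{\mathbf{K}_{n-1}\mathbf{K}_{n+1}}$.

\begin{theorem}\label{main}
For all values of the parameters, every $n\ge2$, and all admissible sums $S_1,\dots,S_n$ along the same chain,
\begin{equation}
\big|\Cum[S_1,\dots,S_n]\big|\le120\,\mathbf{K}_n .
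\label{main-bound}
\end{equation}
The factor $120$ can be replaced by
\begin{equation}
4+\frac{315}{n}+205\,(1.05)^{-n/2}.
\label{factor-4}
\end{equation}
It can also be replaced by $1+C/n$, where $C$ depends only on the parameters. When $n$ is even, it cannot be replaced by a number smaller than $1$.
\end{theorem}

Behind Theorem \ref{main} is a comparison of zeros, whose scalar case reads as follows. Zeros are always counted with multiplicity, and $\log^+t=\max\{\log t,0\}$.

\begin{theorem}\label{main-zeros}
For every admissible sum $S$, the function $\E[e^{zS}]$ has no zeros in the disc $|z|<\theta_1$, and this radius is the largest possible. Furthermore, its zeros $z_1,z_2,\dots$ satisfy
\[
\sum_j\log^+\frac{r}{|z_j|}\le240\sum_k\log^+\frac{r}{\theta_k}\quad\textrm{for all } r>0.
\]
\end{theorem}

\begin{note}\rm
We have not tried to optimize the number $120$. By (\ref{cov}), the factor $1$ suffices when $n=2$. We do not know whether it suffices for all $n$.
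\end{note}

If $\rho_j=0$, then $(X_1,\dots,X_j)$ and $(X_{j+1},\dots,X_N)$ are independent. Cumulants then add over the two pieces, and moment generating functions multiply. It is therefore enough to prove (\ref{LY}) and the two theorems when all $\rho_j>0$, which we assume from now on.

We use standard facts about singular values and exterior powers (e.g., Simon \cite[Chapter 1]{Simon}). In particular, if $\mu_1(V)\ge\mu_2(V)\ge\cdots$ are the singular values of a compact operator $V$, then $\|\wedge^kV\|=\mu_1(V)\cdots\mu_k(V)$. For non-negative sequences, $(a_k)\prec(b_k)$ denotes weak majorization: for every $k$, the sum of the $k$ largest $a$'s does not exceed the sum of the $k$ largest $b$'s. It implies that $\sum\varphi(a_k)\le\sum\varphi(b_k)$ for increasing convex $\varphi$ with $\varphi(0)=0$.

\section{The two-state chain and Volterra operators}
\label{two-state}

Let $L=c_1+\cdots+c_N$, and divide $[0,L]$ into consecutive intervals $I_1,\dots,I_N$ of lengths $c_1,\dots,c_N$. A \textit{weight} is a positive measurable function $p$ on $[0,L]$ such that $p$ and $1/p$ are bounded. To a weight we attach the Hilbert-Schmidt operator
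\[
V_pf(t)=\int_0^t\frac{p(t)}{p(s)}\,f(s)\,ds
\]
on $L^2[0,L]$, and the function
\[
\Phi_p(r)=\sum_k\log^+\big(r\mu_k(V_p)\big)=\max_{k\ge0}\,\log\big(r^k\|\wedge^kV_p\|\big),\qquad r>0.
\]

The kernel of $V_p$ is totally positive (cf.\ Karlin \cite{Karlin}). Indeed, on the simplices $t_1<\cdots<t_k$ and $s_1<\cdots<s_k$, the operator $\wedge^kV_p$ has the kernel
\begin{equation}
\det\Big[\frac{p(t_i)}{p(s_j)}\mathbf{1}\{s_j<t_i\}\Big]
=\mathbf{1}\{s_1<t_1<\cdots<s_k<t_k\}\prod_{i=1}^k\frac{p(t_i)}{p(s_i)}
\label{kernel}
\end{equation}
almost everywhere. This holds because each row of the matrix $[\mathbf{1}\{s_j<t_i\}]$ is a string of ones followed by zeros, so that the matrix is non-singular only when the strings have lengths $1,\dots,k$.

\begin{statement}\label{st-ising}
Let $w$ be the non-increasing weight equal to $\sqrt{\rho_1\cdots\rho_{j-1}}$ on $I_j$. Then (\ref{LY}) holds with $\theta_k=1/\mu_k(V_w)$.
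\end{statement}

\begin{proof}
Write $S^*=\int_0^L\sigma(t)\,dt$, where $\sigma(t)=\sigma_j$ on $I_j$. The variables $\sigma_j\sigma_{j+1}$ are independent with means $\rho_j$. Hence, for $s_1<t_1<\cdots<s_k<t_k$, the mean of $\prod_i\sigma(s_i)\sigma(t_i)$ is $\prod_iw(t_i)^2/w(s_i)^2$. By (\ref{kernel}), the number $\E[(S^*)^{2k}]/(2k)!$ is thus the squared Hilbert-Schmidt norm of $\wedge^kV_w$, which is the $k^{\textrm{th}}$ elementary symmetric function of the numbers $\mu_i(V_w)^2$. The odd moments of $S^*$ vanish, and (\ref{LY}) follows.
\end{proof}

\begin{statement}\label{st-mono}
Let $p$ be a weight.
\begin{enumerate}
\item[(a)] If $g:[0,L]\to\mathbf{R}$ is non-decreasing, then for every $k$,
\[
\|\wedge^kV_p\|\le\|\wedge^kV_{pe^g}\|\le e^{g(L)-g(0)}\|\wedge^kV_p\|.
\]
\item[(b)] If $J_1,\dots,J_m$ are disjoint intervals, then
$\|\wedge^mV_p\|\ge\prod_i\|\mathbf{1}_{J_i}V_p\mathbf{1}_{J_i}\|$.
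\end{enumerate}
\end{statement}

\begin{proof}
The intervals $(s_i,t_i)$ in (\ref{kernel}) are disjoint. Thus, replacing $p$ by $pe^g$ multiplies a non-negative kernel by a function with values between $1$ and $e^{g(L)-g(0)}$. This gives (a). For (b), number the intervals from left to right and restrict kernel (\ref{kernel}) to $s_i,t_i\in J_i$. The result is the kernel of the tensor product of the operators $\mathbf{1}_{J_i}V_p\mathbf{1}_{J_i}$.
\end{proof}

\section{Zeros of matrix-valued generating functions}
\label{zeros}

In order to treat $n$ different sums at once, we allow matrix-valued summands. Let the chain be admissible, let $F_j=F_j(X_j)$ be complex $d\times d$ matrices of operator norm at most $1$, and put
\[
M(z)=\E\big[e^{zc_NF_N}\cdots e^{zc_1F_1}\big].
\]
The function $\det M$ is entire of exponential type, and $\det M(0)=1$. Denote its zeros by $z_1,z_2,\dots$, and let
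\[
\Psi(r)=\sum_j\log^+\frac{r}{|z_j|}\,.
\]
The next theorem combines Weyl's \cite{Weyl} argument for comparing eigenvalues and singular values with a conjugation by weights, a device familiar from Combes and Thomas \cite{CT}.

\begin{theorem}\label{th-weyl}
Let $w$ be the weight of Statement \ref{st-ising}. If $p$ and $q$ are weights such that $pq=w^2$ and $\|V_q\|\le1/r$, then $\Psi(r)\le d\,\Phi_p(r)$.
\end{theorem}

\begin{proof}
We first realize the numbers $1/z_j$ as eigenvalues. Let $\mathcal{H}_j$ be the space of square integrable $\mathbf{C}^d$-valued functions of $X_j$, and let $\mathcal{L}=\bigoplus_jL^2(I_j;\mathcal{H}_j)$. On each $\mathcal{H}_j$, let $P$ be the expectation, viewed as the projection onto constants, and let $Q=1-P$. For $s\in I_i$ and $t\in I_j$ with $s<t$, let $T(t,s):\mathcal{H}_i\to\mathcal{H}_j$ be the conditional expectation given $X_j$. By the Markov property, it is a product of one-step conditional expectations, and so
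\begin{equation}
\|T(t,s)Q\|\le\rho_i\cdots\rho_{j-1}=\frac{w(t)^2}{w(s)^2}\,.
\label{T}
\end{equation}
Let $F$ be the contraction of $\mathcal{L}$ that multiplies by $F_j$ on $I_j$, and define $G$ on $\mathcal{L}$ by
\[
Gu(t)=\int_0^tT(t,s)Qu(s)\,ds-\int_t^LPu(s)\,ds .
\]

Let $Y_z(t)$ be the continuous random matrix function with $Y_z(0)=1$ and $Y_z'=zF_jY_z$ on $I_j$. For $v\in\mathbf{C}^d$, define $u=U_zv\in\mathcal{L}$ by $u(t)=\E[Y_z(t)v|X_j]$ for $t\in I_j$. The map $U_z$ is entire in $z$, and it is injective because $u(t)\to v$ as $t\to0$. Conditioning in the integral equation for $Y_z$ and using the Markov property, we obtain
\[
u(t)=v+z\int_0^tT(t,s)Fu(s)\,ds,\qquad M(z)v=v+z\int_0^LPFu(s)\,ds .
\]
Since $T(t,s)P=P$, these equations give
\begin{equation}
(1-zGF)\,U_zv=M(z)v,
\label{lin}
\end{equation}
where the right-hand side is regarded as a constant element of $\mathcal{L}$.

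Let $\zeta$ be a zero of $\det M$ of order $m$. By the local Smith normal form (e.g., Gohberg and Sigal \cite{GS}), there are analytic vectors $v_1(z),\dots,v_d(z)$, linearly independent at $\zeta$, such that $M(z)v_i(z)=O((z-\zeta)^{m_i})$ and $\sum m_i=m$. Expand $U_zv_i(z)=\sum_lu_{i,l}(z-\zeta)^l$ and put $u_{i,-1}=0$. By (\ref{lin}),
\[
(1-\zeta GF)\,u_{i,l}=GFu_{i,l-1}\quad\textrm{for } 0\le l<m_i .
\]
By induction, $(GF-\zeta^{-1})u_{i,l}$ equals $-\zeta^{-2}u_{i,l-1}$ plus a combination of $u_{i,0},\dots,u_{i,l-2}$. The vectors $u_{i,0}$ are linearly independent. Hence, the $m$ vectors $u_{i,l}$ with $l<m_i$ are linearly independent generalized eigenvectors of $GF$ for the eigenvalue $1/\zeta$. Consequently, if $z_1,\dots,z_k$ are all the zeros in $|z|<r$, then $GF$ has a $k$-dimensional invariant subspace on which its determinant is $1/(z_1\cdots z_k)$.

We now conjugate by the weight $p$. Let $\widetilde G=p^{-1}Gp$. Multiplication by $p$ commutes with $F$, so $\widetilde GF$ is similar to $GF$, and
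\begin{equation}
e^{\Psi(r)}=\frac{r^k}{|z_1\cdots z_k|}\le r^k\|\wedge^k(\widetilde GF)\|\le\|\wedge^k(r\widetilde G)\|.
\label{weyl}
\end{equation}
The operator $\widetilde G$ is the orthogonal sum of its parts on the ranges of $Q$ and $P$. By (\ref{T}), the kernel of the first part has norm at most
\[
\frac{p(s)}{p(t)}\,\frac{w(t)^2}{w(s)^2}=\frac{q(t)}{q(s)}
\]
for $s<t$, and so this part has norm at most $\|V_q\|\le1/r$. The second part consists of $d$ copies of $-V_p^*$. An exterior power of an orthogonal sum is an orthogonal sum of tensor products of exterior powers. Therefore, the right-hand side of (\ref{weyl}) is at most $\exp(d\,\Phi_p(r))$.
\end{proof}

\section{Choosing the weights}
\label{weights}

For $r\le\theta_1$ we can take $p=q=w$ in Theorem \ref{th-weyl}. For larger $r$ we must make $V_q$ smaller, which makes $V_p$ larger. The main result of this section says that this costs only a constant factor, however irregular the parameters are.

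\begin{theorem}\label{th-weights}
Let $w$ be a non-increasing weight, let $0<r'<r$, and put $\lambda_k=\log^+(r\mu_k(V_w))$. Then there are weights $p$ and $q$ such that $pq=w^2$, $\|V_q\|\le1/r'$, and
\begin{align}
\Phi_p(r')&\le233\,\Phi_w(r),
\label{w-1}\\
\Phi_p(r')&\le\sum_k\big(8\lambda_k+315\lambda_k^2\big)+410\,\Phi_w\big(r/\sqrt{1.05}\,\big).
\label{w-2}
\end{align}
\end{theorem}

We prove the theorem at the end of the section. In the three propositions that precede the proof, $w$ is any weight and all functions are real. The range of $V_w$ is
\[
\mathcal{D}=\{wf:\ f\in H^1[0,L],\ f(0)=0\},
\]
and the inverse of $V_w$ is $\partial_wu=w\,(u/w)'$. The quadratic form $\|\partial_wu\|^2$ on $\mathcal{D}$ has the eigenvalues $\mu_k(V_w)^{-2}$. The first proposition turns the choice of weights into the choice of a potential.

\begin{proposition}\label{prop-potential}
For every non-negative $x\in L^1[0,L]$ there are weights $p$ and $q$ with $pq=w^2$ such that $V_p$ and $V_q$ have the range $\mathcal{D}$ and, for all $u\in\mathcal{D}$,
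\[
\|\partial_qu\|^2=\|\partial_wu\|^2+\int xu^2,\qquad
\|\partial_pu\|^2\ge\|\partial_wu\|^2-\int xu^2 .
\]
\end{proposition}

\begin{proof}
Successive approximations give a Lipschitz solution $y\ge1$ of the equation
\[
y(t)=1+\int_t^L\frac{1}{w(s)^2}\Big(\int_s^Lxw^2y\Big)ds .
\]
Put $q=wy$, $p=w/y$ and $\eta=-y'/y$. The ranges are equal to $\mathcal{D}$ because $y$ and $1/y$ are Lipschitz, and we have $\partial_q=\partial_w+\eta$ and $\partial_p=\partial_w-\eta$. The function $w^2\eta$ is absolutely continuous, vanishes at $L$, and has the derivative $w^2(\eta^2-x)$. For $u=wf\in\mathcal{D}$, integration by parts gives
\[
\|\partial_qu\|^2-\|\partial_wu\|^2=\int w^2\big(\eta\,(f^2)'+\eta^2f^2\big)=\int xu^2 .
\]
The second claim follows from the identity $\|\partial_pu\|^2+\|\partial_qu\|^2=2\|\partial_wu\|^2+2\|\eta u\|^2$.
\end{proof}

Fix $r>0$ and put
\[
h(u)=\|\partial_wu\|^2-r^2\|u\|^2,\qquad e_k=\max\big\{r^2-\mu_k(V_w)^{-2},0\big\}.
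\]
Only finitely many $e_k$ are positive. By the variational principle for sums of eigenvalues,
\begin{equation}
-\sum_{i=1}^kh(u_i)\le e_1+\cdots+e_k\quad\textrm{for orthonormal } u_1,\dots,u_k\in\mathcal{D}.
\label{fan}
\end{equation}
Let $\mathcal{X}$ be the convex set of all non-negative $x\in L^1$ such that $h(u)+\int xu^2\ge0$ on $\mathcal{D}$. Adding such a potential to $h$ removes the negative spectrum. We need one whose subtraction deepens the negative spectrum by a bounded factor only. We first find a potential that works against a given family of test functions. The proof uses the square-root-of-the-density identity of M. and T. Hoffmann-Ostenhof \cite{HO} and the IMS localization formula \cite[Section 3.1]{CFKS}, with a partition of unity built from the family itself.

\begin{proposition}\label{prop-local}
Let $u_1,u_2,\ldots\in\mathcal{D}$ satisfy $\sum\|\partial_wu_i\|^2<\infty$, and let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the operator $\Gamma=\sum_i\langle\cdot,u_i\rangle u_i$. Then
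\begin{equation}
\inf_{x\in\mathcal{X}}\ \sum_i\Big(\int xu_i^2-h(u_i)\Big)\le8\sum_ke_k\gamma_k .
\label{local}
\end{equation}
\end{proposition}

\begin{proof}
Regard $U=(u_1,u_2,\dots)$ as a function with values in the space of square summable sequences, and let $R=|U|\in\mathcal{D}$. Suppose first that $U=R\xi$, where $\xi$ is a curve of class $H^1$ on the unit sphere. Let $\ell(t)=\int_0^t|\xi'|$ be its arc length. Since $\xi\cdot\xi'=0$,
\begin{equation}
\sum_ih(u_i)=h(R)+\int\ell'^2R^2 .
\label{ho}
\end{equation}

For integer $m$, let $J_m=\{t:|\ell(t)/\sqrt2-m\pi/2|<\pi/2\}$. Let $\chi_m=\cos(\ell/\sqrt2-m\pi/2)$ on $J_m$, and $\chi_m=0$ elsewhere. Only finitely many $J_m$ are non-empty, and those with $m$ of the same parity are disjoint. We have $\sum\chi_m^2=1$ and, almost everywhere, $\sum\chi_m'^2=\ell'^2/2$. Since $\partial_w(\chi_mu)=\chi_m\partial_wu+\chi_m'u$, it follows that
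\begin{equation}
\sum_mh(\chi_mu)=h(u)+\frac12\int\ell'^2u^2\quad\textrm{for } u\in\mathcal{D}.
\label{ims}
\end{equation}
Let $d_m\ge0$ be the supremum of $-h(u)$ over all $u\in\mathcal{D}$ with $\|u\|\le1$ that vanish outside $J_m$, and put
\[
x=\frac12\,\ell'^2+\sum_md_m\chi_m^2,\qquad Z=\sum_md_m\|\chi_mR\|^2 .
\]
Equation (\ref{ims}) shows that $x\in\mathcal{X}$. In particular, $-h(R)\le\int xR^2$, and so (\ref{ho}) gives
\begin{equation}
\sum_i\Big(\int xu_i^2-h(u_i)\Big)\le2\int xR^2-\int\ell'^2R^2=2Z .
\label{2Z}
\end{equation}

To estimate $Z$, put $g_m=\|\mathbf{1}_{J_m}\Gamma\mathbf{1}_{J_m}\|$. This is the supremum of $\int_{J_m}(U\cdot\xi_0)^2$ over unit vectors $\xi_0$. Let $k(s)=\cos^2s$ for $|s|\le\pi/2$, and $k(s)=0$ otherwise. Given a real number $a$, choose $t_0$ so that $\ell(t_0)$ is the point of $[0,\ell(L)]$ nearest to $a$. The angle between $\xi(t)$ and $\xi(t_0)$ is at most $|\ell(t)-\ell(t_0)|\le|\ell(t)-a|$, and therefore
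\begin{equation}
\int_{J_m}R^2\,k(\ell-a)\le\int_{J_m}\big(U\cdot\xi(t_0)\big)^2\le g_m .
\label{arc}
\end{equation}
Next we note that
\[
\cos^2(s/\sqrt2)\le k(s-\pi/4)+k(s+\pi/4)\quad\textrm{for } |s|\le\pi/\sqrt2 .
\]
Indeed, the right-hand side equals $1$ when $|s|\le\pi/4$, and in the remaining range we have $0\le|s|-\pi/4\le|s|/\sqrt2\le\pi/2$. Two applications of (\ref{arc}) now give $\|\chi_mR\|^2\le2g_m$.

Let $m$ run through the integers of one parity. Functions supported on different $J_m$ are then orthogonal. Hence, $(d_m)\prec(e_k)$ by (\ref{fan}), and likewise $(g_m)\prec(\gamma_k)$. Rearranging and summing by parts twice, we obtain $\sum d_mg_m\le\sum e_k\gamma_k$. Adding the two parities gives $Z\le4\sum e_k\gamma_k$, and (\ref{local}) follows from (\ref{2Z}).

It remains to remove the assumption on $U$. For small $\tau>0$, let $\alpha(t)$ be $0$ on $[0,\tau]$, be $\pi/2$ on $[2\tau,L]$, and be linear in between. Put
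\[
U_\tau=\big(R\cos\alpha+\tau\,t\,w(t),\ u_1\sin\alpha,\ u_2\sin\alpha,\ \dots\big).
\]
The direction of $U_\tau$ is constant on $(0,\tau]$, and $|U_\tau|/w\ge\tau^2$ on $[\tau,L]$. Thus, $U_\tau$ satisfies the assumption. By the Cauchy-Schwarz inequality, $R(t)^2\le Ct\int_0^t|\partial_wU|^2$ for a constant $C$, so that $\int\alpha'^2R^2\to0$ as $\tau\to0$. Hence, $\partial_wU_\tau\to(0,\partial_wU)$ in $L^2$, and both $\sum h(u_i)$ and the numbers $\gamma_k$ are limits of their counterparts for $U_\tau$. Finally, $|U_\tau|\ge R$, and so $\int xR^2\le\int x|U_\tau|^2$ for every $x\in\mathcal{X}$. Letting $\tau\to0$ completes the proof.
\end{proof}

A minimax argument now yields one potential that works against all families at once.

\begin{proposition}\label{prop-light}
Suppose that $r\|V_w\|\le1.065$, let $0<r'<r$, and put $\lambda_k=\log^+(r\mu_k(V_w))$. Then there are weights $p$ and $q$ such that $pq=w^2$, $\|V_q\|\le1/r'$, and
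\[
\Phi_p(r')\le\sum_k\big(8\lambda_k+315\lambda_k^2\big)\le28\,\Phi_w(r).
\]
\end{proposition}

\begin{proof}
Let $\mathcal{T}$ be the set of positive semidefinite operators $\Theta$ on $L^2$ with $\Tr\Theta\le1$. It is convex, and it is compact in the weak$^*$ topology given by the pairing with compact operators. For $x\in\mathcal{X}$ and $\Theta\in\mathcal{T}$, put
\[
\Lambda(x,\Theta)=\Tr\big[\Theta V_w^*(x+r^2)V_w\big]-\Tr\Theta-8\sum_ke_k\,\mu_k(V_w\Theta V_w^*).
\]
The operator $\sqrt{x+r^2}\,V_w$ is Hilbert-Schmidt, so the first term is continuous in $\Theta$. The trace and the last sum are suprema of continuous linear functions of $\Theta$; for the last sum, take $\sum_ke_k\langle V_w\Theta V_w^*v_k,v_k\rangle$ over orthonormal systems $(v_k)$. Thus, $\Lambda$ is concave and upper semicontinuous in $\Theta$, and affine in $x$. For such a function, with $\mathcal{T}$ compact and convex and $\mathcal{X}$ convex, the minimax theorem of Fan \cite{Fan} states that
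\[
\inf_x\max_\Theta\Lambda(x,\Theta)=\max_\Theta\inf_x\Lambda(x,\Theta).
\]
If $\Theta=\sum\langle\cdot,f_i\rangle f_i$ and $u_i=V_wf_i$, then $V_w\Theta V_w^*$ is the operator $\Gamma$ of Proposition \ref{prop-local}, and (\ref{local}) says that $\inf_x\Lambda(x,\Theta)\le0$.

Define $\varepsilon>0$ by $r^2=(1+\varepsilon)r'^2$. We have shown that there is $x\in\mathcal{X}$ with $\Lambda(x,\cdot)\le\varepsilon$ on $\mathcal{T}$. By homogeneity, $\Lambda(x,\Theta)\le\varepsilon\,\Tr\Theta$ for every positive semidefinite $\Theta$ of finite trace. For orthonormal $u_1,\dots,u_k\in\mathcal{D}$ and $f_i=\partial_wu_i$, the operator $\Gamma$ is a projection of rank $k$, and we obtain
\begin{equation}
\sum_{i=1}^k\Big(r^2-(1+\varepsilon)\|\partial_wu_i\|^2+\int xu_i^2\Big)\le8(e_1+\cdots+e_k).
\label{uniform}
\end{equation}

Apply Proposition \ref{prop-potential} to the potential $x/(1+\varepsilon)$. Since $x\in\mathcal{X}$, we have
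\[
(1+\varepsilon)\|\partial_qu\|^2\ge\|\partial_wu\|^2+\int xu^2\ge r^2\|u\|^2,
\]
that is, $\|V_q\|\le1/r'$. The $i^{\textrm{th}}$ term on the left-hand side of (\ref{uniform}) is at least $r^2-(1+\varepsilon)\|\partial_pu_i\|^2$. Taking the $u_i$ to be eigenfunctions of $V_pV_p^*$, we find that the numbers
\[
a_k=\max\big\{1-(r'\mu_k(V_p))^{-2},0\big\}
\]
satisfy $(a_k)\prec(8e_k/r^2)$. Here $e_k/r^2=1-e^{-2\lambda_k}$ is at most $2\lambda_k$, and also at most $1-1.065^{-2}<0.12$. The function $\varphi(a)=-\frac12\log(1-a)$ is increasing and convex. It satisfies $\varphi(a)\le a/2+1.23a^2$ on $[0,0.96]$, because $(\varphi(a)-a/2)/a^2$ is increasing and the inequality holds at $0.96$. Therefore,
\[
\Phi_p(r')=\sum_k\varphi(a_k)\le\sum_k\varphi(8e_k/r^2)\le\sum_k\big(8\lambda_k+315\lambda_k^2\big).
\]
The last claim of the proposition follows from $\lambda_k\le\log1.065<0.063$.
\end{proof}

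To remove the restriction on $\|V_w\|$, we divide $[0,L]$ into pieces on which the operator has a prescribed norm, in the manner of Edmunds et al. \cite{EEH}.

\bigskip
\begin{proof}[Proof of Theorem \ref{th-weights}]
Put $b=1.05/r$. The norm $\|\mathbf{1}_JV_w\mathbf{1}_J\|$ depends continuously on the end points of the interval $J$ and does not exceed its length. We can thus divide $[0,L]$ into consecutive intervals $J_0,\dots,J_m$, with $m\ge0$, so that this norm equals $b$ on the first $m$ of them and is at most $b$ on the last one. By Statement \ref{st-mono}(b), $\|\wedge^mV_w\|\ge b^m$. Since $10/\log1.05<205$, this gives
\begin{equation}
10m\le205\,\Phi_w(r)\quad\textrm{and}\quad10m\le410\,\Phi_w\big(r/\sqrt{1.05}\,\big).
\label{m}
\end{equation}

Let $g=5i$ on $J_i$, and let $w_1=we^{-g}$. We claim that $r\|V_{w_1}\|\le1.065$. On $J_i$ define $\phi_i=w/\sup_{J_i}w$ and $\psi_i=(\inf_{J_i}w)/w$. Both functions have values in $(0,1]$. For $s<t$ in $J_i$ we have $w(t)/w(s)=\phi_i(t)/\phi_i(s)\ge\phi_i(t)\phi_i(s)$. Hence,
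\[
b\|\phi_i\|^2\ge\langle V_w\phi_i,\phi_i\rangle\ge\tfrac12\|\phi_i\|^4,
\]
and so $\|\phi_i\|^2\le2b$. In the same way, $\|\psi_i\|^2\le2b$. For $t\in J_i$ and $s\in J_j$ with $j<i$, the monotonicity of $w$ gives $w(t)/w(s)\le\phi_i(t)\psi_j(s)$. Thus, the block $\mathbf{1}_{J_i}V_{w_1}\mathbf{1}_{J_j}$ has norm at most $2be^{-5(i-j)}$. Summing over the block diagonals, we obtain
\[
\|V_{w_1}\|\le b\Big(1+2\sum_{l\ge1}e^{-5l}\Big)<\frac{1.065}{r}\,,
\]
as claimed.

Apply Proposition \ref{prop-light} to $w_1$, obtaining weights $p_1$ and $q$, and put $p=p_1e^{2g}$. Then $pq=w^2$ and $\|V_q\|\le1/r'$. Statement \ref{st-mono}(a) shows that $\Phi_p(r')\le\Phi_{p_1}(r')+10m$. It also shows that the numbers $\log^+(r\mu_k(V_{w_1}))$ are weakly majorized by the numbers $\lambda_k$. Hence, $\Phi_{p_1}(r')$ is bounded both by $28\,\Phi_w(r)$ and by $\sum(8\lambda_k+315\lambda_k^2)$. Together with (\ref{m}), this proves (\ref{w-1}) and (\ref{w-2}).
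\end{proof}

\section{From zeros to cumulants}
\label{proofs}

We return to the weight $w$ of Statement \ref{st-ising}, for which $\Phi_w(r)=\sum_k\log^+(r/\theta_k)$. We apply Theorem \ref{th-weyl} at the radius $r'$ with the weights of Theorem \ref{th-weights}, and let $r'\uparrow r$. Since $\Psi$ is continuous, we conclude that $\Psi(r)/d$ is bounded by the right-hand sides of (\ref{w-1}) and (\ref{w-2}). In particular,
\begin{equation}
\Psi(r)\le233\,d\,\Phi_w(r)\quad\textrm{for all } r>0.
\label{Psi}
\end{equation}

\begin{proof}[Proof of Theorem \ref{main-zeros}]
Adding constants to the $\beta_j$ does not move the zeros, so we may assume that $|\beta_j|\le c_j$. Then (\ref{Psi}) with $d=1$ and $F_j=\beta_j/c_j$ gives the stated inequality. For $r=\theta_1$ its right-hand side is zero, and so there are no zeros in $|z|<\theta_1$. The radius is optimal because $\E[e^{zS^*}]$ vanishes at $z=\pm i\theta_1$.
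\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $S_i=\sum_j\beta_{ij}(X_j)$. As $n\ge2$, we may again assume that $|\beta_{ij}|\le c_j$. Consider the formal power series
\[
\log\E\Big[\exp\Big(\sum_i\beta_{iN}(X_N)y_i\Big)\cdots\exp\Big(\sum_i\beta_{i1}(X_1)y_i\Big)\Big]
=\sum a(i_1,\dots,i_l)\,y_{i_1}\cdots y_{i_l}
\]
in non-commuting variables $y_1,\dots,y_n$. Letting the variables commute, we see that $\Cum[S_1,\dots,S_n]$ is the sum of $a(i_1,\dots,i_n)$ over all orderings of $1,\dots,n$.

Now let $\omega$ be one of the $(n-1)!$ cycles of length $n$ on $\{1,\dots,n\}$, and substitute $y_i=zB_i$, where the $n\times n$ matrix $B_i$ has the entry $1$ in position $(i,\omega(i))$ and zeros elsewhere. The expectation becomes a function $M_\omega(z)$ of the type considered in Section \ref{zeros}, with $d=n$ and $F_j=\sum_i\beta_{ij}B_i/c_j$. These are weighted permutation matrices of norm at most $1$. The trace of $B_{i_1}\cdots B_{i_n}$ is $1$ when $(i_1,\dots,i_n)$ runs once through the cycle $\omega$, and $0$ otherwise. Every ordering arises in this way from exactly one cycle, and the trace of the logarithm is the logarithm of the determinant. Hence, with $[z^n]$ denoting the Taylor coefficient,
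\begin{equation}
\Cum[S_1,\dots,S_n]=\sum_\omega\,[z^n]\log\det M_\omega(z).
\label{cycles}
\end{equation}

By Hadamard's factorization theorem, for $n\ge2$ the summand in (\ref{cycles}) equals $-n^{-1}\sum_jz_j^{-n}$, the sum being over the zeros of $\det M_\omega$. Furthermore, for $a>0$,
\begin{equation}
n^2\int_0^\infty\log^+\Big(\frac ra\Big)\frac{dr}{r^{n+1}}=a^{-n},\qquad
n^2\int_0^\infty\Big(\log^+\frac ra\Big)^2\frac{dr}{r^{n+1}}=\frac2n\,a^{-n}.
\label{integrals}
\end{equation}
Writing $\Psi_\omega$ for the function $\Psi$ of $M_\omega$ and recalling that $d=n$, we therefore have
\begin{equation}
\big|\Cum[S_1,\dots,S_n]\big|\le(n-1)!\,\max_\omega\ n^2\int_0^\infty\frac{\Psi_\omega(r)}{d}\,\frac{dr}{r^{n+1}}\,.
\label{master}
\end{equation}
By (\ref{Psi}) and (\ref{integrals}), the right-hand side is at most $233\,(n-1)!\sum\theta_k^{-n}\le120\,\mathbf{K}_n$. This proves (\ref{main-bound}). Using (\ref{w-2}) instead of (\ref{w-1}) replaces $233$ by $8+630/n+410\,(1.05)^{-n/2}$, which gives the factor (\ref{factor-4}).

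Next we fix the parameters. Let $\nu$ be the number of $k$ with $\theta_k=\theta_1$. For $r\ge\theta_1$, apply Proposition \ref{prop-potential} to the constant potential $x=r^2-\theta_1^2$. Then $\|V_q\|\le1/r$ and, by the min-max principle, $\mu_k(V_p)^{-2}\ge\theta_k^2+\theta_1^2-r^2$. By Theorem \ref{th-weyl}, there is $r_0>\theta_1$, depending only on the parameters, such that for $\theta_1\le r\le r_0$,
\[
\frac{\Psi_\omega(r)}{d}\le\frac\nu2\log\frac{r^2}{2\theta_1^2-r^2}
=2\nu\log\frac{r}{\theta_1}+O\Big(\log^2\frac{r}{\theta_1}\Big).
\]
The function $\Psi_\omega$ vanishes for $r\le\theta_1$. By (\ref{Psi}), and since $\int\Phi_w(r)r^{-3}dr<\infty$, the range $r>r_0$ contributes $O(n^2r_0^{-n})$ to the expression under the maximum in (\ref{master}). In view of (\ref{integrals}), that expression is at most $2\nu\theta_1^{-n}(1+O(1/n))$, with constants that depend only on the parameters. Since $\mathbf{K}_n\ge2(n-1)!\,\nu\theta_1^{-n}$, we obtain the factor $1+C/n$.

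The final claim follows from (\ref{K-even}) on taking $S_1=\cdots=S_n=S^*$.
\end{proof}

\section{Gr\"uss-type bounds with explicit coefficients}
\label{explicit}

In this section $\rho_j=\rho\in(0,1)$ for all $j$, and $\theta=\arcsin\frac{1-\rho}{1+\rho}$. Theorem \ref{main} then yields a product of a dependence coefficient and a Gr\"uss factor, in the spirit of Egozcue et al. \cite{EFWZ}. The coefficients are given by (\ref{gen-D}), and the first two are
\[
\mathbf{D}_2(\rho)=\frac{1+\rho}{1-\rho}\,,\qquad
\mathbf{D}_4(\rho)=3\Big(\frac{1+\rho}{1-\rho}\Big)^3-\frac{1+\rho}{1-\rho}\,.
\]
They do not tend to zero with $\rho$, because sums along the same chain share the variables $X_j$ even when these are independent.

\begin{theorem}\label{th-explicit}
For every even $n\ge2$ and all admissible sums $S_1,\dots,S_n$ along the same chain,
\begin{equation}
\big|\Cum[S_1,\dots,S_n]\big|\le120\,\mathbf{D}_n(\rho)\sum_{j=1}^Nc_j^n .
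\label{explicit-bound}
\end{equation}
No number smaller than $\mathbf{D}_n(\rho)$ can take the place of $120\,\mathbf{D}_n(\rho)$ for all $N$. For fixed $\rho$, as $n\to\infty$ through even integers,
\begin{equation}
\mathbf{D}_n(\rho)\sim\frac{(n-1)!}{\theta^n}\sqrt{\frac{2\theta\tan\theta}{\pi n}}\,.
\label{asymp}
\end{equation}
\end{theorem}

\begin{proof}
Extend the two-state chain to a stationary chain indexed by all integers. By (\ref{K-even}),
\[
\mathbf{K}_n=\sum_{1\le j_1,\dots,j_n\le N}\kappa(j_1,\dots,j_n)\,c_{j_1}\cdots c_{j_n},
\]
where $\kappa(j_1,\dots,j_n)=(-1)^{n/2-1}\Cum[\sigma_{j_1},\dots,\sigma_{j_n}]$ is symmetric and invariant under shifts. We also have $\mathbf{K}_n=2(n-1)!\,\Tr(V_w^*V_w)^{n/2}$. Write the trace as an $n$-fold integral of a non-negative function, confine each variable to one of the intervals $I_j$, and rescale these intervals to unit length. This shows that $\mathbf{K}_n$ is a polynomial in $c_1,\dots,c_N$ with non-negative coefficients, and so $\kappa\ge0$. By the inequality between the arithmetic and geometric means,
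\begin{equation}
\mathbf{K}_n\le\kappa_*\sum_jc_j^n,\qquad\textrm{where}\quad
\kappa_*=\sum_{j_2,\dots,j_n\in\mathbf{Z}}\kappa(0,j_2,\dots,j_n).
\label{amgm}
\end{equation}
When all $c_j=1$, monotone convergence gives $\mathbf{K}_n/N\to\kappa_*$ as $N\to\infty$.

In the latter case, $N^{-1}\log\E[e^{zS^*}]$ converges uniformly near $z=0$ to the logarithm of the leading eigenvalue of the $2\times2$ transfer matrix. This matrix has the trace $(1+\rho)\cosh z$ and the determinant $\rho$, so the eigenvalue is
\[
\frac{1+\rho}{2}\Big(\cosh z+\sqrt{\sinh^2z+\sin^2\theta}\,\Big).
\]
Its logarithmic derivative is $\sinh z/\sqrt{\sinh^2z+\sin^2\theta}$. Setting $z=iy$ and comparing with (\ref{gen-D}), we find that $\kappa_*=\mathbf{D}_n(\rho)$. The first two claims now follow from Theorem \ref{main} and (\ref{K-even}).

The singularities of the odd function (\ref{gen-D}) nearest to the origin are $\pm\theta$. Near $\theta$, the function is asymptotic to $\sqrt{\tan\theta/(2\theta)}\,(1-y/\theta)^{-1/2}$. Singularity analysis (Flajolet and Sedgewick \cite[Chapter VI]{FS}) gives (\ref{asymp}).
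\end{proof}

Applications of the method of cumulants start from a factorial bound known as the Statulevi\v{c}ius condition (see \cite{SS}, \cite{DJS}). We finish by giving this condition with the best possible exponential rate.

\begin{corollary}\label{cor-stat}
Let $X_1,\dots,X_N$ be a Markov chain whose consecutive states have maximal correlations at most $\rho\in(0,1)$, and let $S=\sum_j\beta_j(X_j)$ with $|\beta_j|\le1$. Then $\E[e^{zS}]\ne0$ for $|z|<\theta$, and for every $n\ge2$,
\[
\big|\Cum_n[S]\big|\le120\,N\,\frac{1+\rho}{1-\rho}\,\frac{(n-1)!}{\theta^{\,n-2}}\,.
\]
Neither statement remains true for all $N$ and $n$ if $\theta$ is replaced by a larger number.
\end{corollary}

\begin{proof}
By (\ref{amgm}), $2(n-1)!\,\theta_1^{-n}\le N\mathbf{D}_n(\rho)$ for even $n$. Taking $n^{\textrm{th}}$ roots and using (\ref{asymp}), we obtain $\theta_1\ge\theta$. Moreover, for every $n\ge2$,
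\begin{equation}
\mathbf{K}_n\le(n-1)!\,\theta_1^{2-n}\,\mathbf{K}_2\le(n-1)!\,\theta_1^{2-n}N\mathbf{D}_2(\rho).
\label{last}
\end{equation}
The two statements now follow from Theorems \ref{main-zeros} and \ref{main}. If either of them held with some $\theta'>\theta$, then applying it to $S^*$, together with (\ref{last}) in the first case, and letting $N\to\infty$ would give $\mathbf{D}_n(\rho)=O((n-1)!\,\theta'^{-n})$. This contradicts (\ref{asymp}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bulinskii}
Bulinskii, A.V.,
Estimations of semi-invariants and high-order covariances of bounded random variables.
Theory of Probability and its Applications 19 (1975) 835--839.

\bibitem{CT}
Combes, J.M. and Thomas, L.,
Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators.
Communications in Mathematical Physics 34 (1973) 251--270.

\bibitem{CFKS}
Cycon, H.L., Froese, R.G., Kirsch, W. and Simon, B.,
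Schr\"odinger Operators with Application to Quantum Mechanics and Global Geometry.
Springer, Berlin, 1987.

\bibitem{DSS}
Ding, J., Song, J. and Sun, R.,
A new correlation inequality for Ising models with external fields.
Probability Theory and Related Fields 186 (2023) 477--492.

\bibitem{DJS}
D\"oring, H., Jansen, S. and Schubert, K.,
The method of cumulants for the normal approximation.
Probability Surveys 19 (2022) 185--270.

\bibitem{EEH}
Edmunds, D.E., Evans, W.D. and Harris, D.J.,
Approximation numbers of certain Volterra integral operators.
Journal of the London Mathematical Society 37 (1988) 471--489.

\bibitem{EFWZ}
Egozcue, M., Fuentes Garc\'ia, L., Wong, W.K. and Zitikis, R.,
Revisiting Gr\"uss's inequality: covariance bounds, QDE but not QD copulas, and central moments.
arXiv:1010.5605 (2010).

\bibitem{FJS}
Fan, J., Jiang, B. and Sun, Q.,
Hoeffding's inequality for general Markov chains and its applications to statistical learning.
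Journal of Machine Learning Research 22 (2021), Paper 139.

\bibitem{Fan}
Fan, K.,
Minimax theorems.
Proceedings of the National Academy of Sciences of the USA 39 (1953) 42--47.

\bibitem{FMN}
F\'eray, V., M\'eliot, P.-L. and Nikeghbali, A.,
Mod-$\phi$ convergence, II: estimates on the speed of convergence.
In: S\'eminaire de Probabilit\'es L, Springer, Cham, 2019, pp.~405--477.

\bibitem{FS}
Flajolet, P. and Sedgewick, R.,
Analytic Combinatorics.
Cambridge University Press, Cambridge, 2009.

\bibitem{GS}
Gohberg, I.C. and Sigal, E.I.,
An operator generalization of the logarithmic residue theorem and the theorem of Rouch\'e.
Mathematics of the USSR-Sbornik 13 (1971) 603--625.

\bibitem{Gruss}
Gr\"uss, G.,
\"Uber das Maximum des absoluten Betrages von
$\frac{1}{b-a}\int_a^bf(x)g(x)dx-\frac{1}{(b-a)^2}\int_a^bf(x)dx\int_a^bg(x)dx$.
Mathematische Zeitschrift 39 (1935) 215--226.

\bibitem{HO}
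Hoffmann-Ostenhof, M. and Hoffmann-Ostenhof, T.,
``Schr\"odinger inequalities'' and asymptotic behavior of the electron density of atoms and molecules.
Physical Review A 16 (1977) 1782--1785.

\bibitem{Karlin}
Karlin, S.,
Total Positivity, Vol. I.
Stanford University Press, Stanford, 1968.

\bibitem{Kloeckner}
Kloeckner, B.,
Effective Berry-Esseen and concentration bounds for Markov chains with a spectral gap.
Annals of Applied Probability 29 (2019) 1778--1807.

\bibitem{LY}
Lee, T.D. and Yang, C.N.,
Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model.
Physical Review 87 (1952) 410--419.

\bibitem{LP}
Le\'on, C.A. and Perron, F.,
Optimal Hoeffding bounds for discrete reversible Markov chains.
Annals of Applied Probability 14 (2004) 958--970.

\bibitem{Lezaud}
Lezaud, P.,
Chernoff-type bound for finite Markov chains.
Annals of Applied Probability 8 (1998) 849--867.

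\bibitem{Newman}
Newman, C.M.,
Inequalities for Ising models and field theories which obey the Lee-Yang theorem.
Communications in Mathematical Physics 41 (1975) 1--9.

\bibitem{SS}
Saulis, L. and Statulevi\v{c}ius, V.A.,
Limit Theorems for Large Deviations.
Kluwer, Dordrecht, 1991.

\bibitem{Simon}
Simon, B.,
Trace Ideals and Their Applications.
(Second Edition.) American Mathematical Society, Providence, 2005.

\bibitem{Weyl}
Weyl, H.,
Inequalities between the two kinds of eigenvalues of a linear transformation.
Proceedings of the National Academy of Sciences of the USA 35 (1949) 408--411.

\bibitem{Zhang}
Zhang, J.,
Explicit universal bounds for cumulants via moments.
arXiv:2510.05739 (2025).

\end{thebibliography}
\end{document}
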